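# Sharp Limits on the Asymmetry of Factor Copula Models with Nonnegative Spatial Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a common random factor to a Gaussian process is a standard way to obtain a spatial copula whose two tails differ. We determine how much asymmetry this construction can produce at a pair of sites, over all distributions of the factor, when the latent Gaussian correlation satisfies $0\le\rho<1$. Let $r=(6/\pi)\arcsin(\rho/2)$. Up to closure, the possible values of Spearman's correlation $\rho_S$ and the copula skewness $\zeta_1$ are exactly those with

$$
r\le\rho_S\le1,\qquad |\zeta_1|\le\frac{1-\rho_S}{2}\left\{1-\left(\frac{1-\rho_S}{1-r}\right)^{1/3}\right\}.
$$

Hence $\sup|\zeta_1|=27(1-r)/512$, at most half of the maximum for general copulas. We also find sharp bounds on the ratio of lower to upper joint tail probabilities at every quantile level. Both sets of bounds are approached by bounded factors, which generate no tail dependence. The proofs rest on a new single-crossing inequality between factor copulas and ordinal sums of the Gaussian copula.

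**Some key words:** exact region; Gaussian location mixture; ordinal sum; spatial statistics; tail asymmetry.

**Short title:** Asymmetry of Factor Copula Models

## 1 Introduction

High and low values of an environmental variable often cluster differently in space. The Gaussian and Student's $t$ copulas cannot describe this, because they are reflection symmetric. Before adopting an asymmetric alternative, it is useful to know how much asymmetry it can deliver.

Krupskii, Huser and Genton (2018), hereafter KHG, proposed the copula of the process

$$
W(\mathbf s)=Z(\mathbf s)+V_0,\qquad \mathbf s\in\mathbb R^d, \tag{1}
$$

where $Z$ is a standard Gaussian process and $V_0$ is an independent random variable. They assessed the copula $C$ of a pair of sites with two measures,

$$
\zeta_1=\mathrm E(U_1+U_2-1)^3,\qquad A(q)=\frac{\mathrm{pr}(U_1\le q,\,U_2\le q)}{\mathrm{pr}(U_1>1-q,\,U_2>1-q)},\qquad (U_1,U_2)\sim C.
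$$

Their simulations with exponential, Pareto and Weibull factors gave $|\zeta_1|\le0.008$. They observed that asymmetry fades as dependence grows, and recommended factors with stronger tail dependence when more asymmetry is wanted. Since the distribution of $V_0$ is arbitrary, one may ask how far a better choice could go.

Later theory for (1) has concentrated on limiting tail behavior; see Krupskii, Joe, Lee and Genton (2018), Engelke et al. (2019) and Dell'Oro et al. (2026). Such limits do not control $\zeta_1$, or $A(q)$ at a fixed level, because they can be altered by moving an arbitrarily small amount of probability.

Sharp bounds on $\zeta_1$, which also serves as a diagnostic in geostatistics (Guthke and Bárdossy, 2017), are known for other classes of copulas. Over all copulas, the maximum is $27/256$ (Rosco and Joe, 2013). For an exchangeable copula, $2\zeta_1=\rho_S-\nu$, where $\nu$ is the rank correlation of Blest (2000). The joint range of $(\rho_S,\nu)$ was found by Tschimpke (2025) for extreme-value copulas and by Rockel (2026a) for all copulas, and Rockel (2026b) obtained exact regions for the symmetrized version of $\nu$. To our knowledge, no sharp bound is available for model (1). The difficulty is that the latent correlation is fixed, while both the joint distribution and its margins vary with the factor.

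We solve this problem for nonnegative latent correlations, which covers the Matérn and powered-exponential families. We show that every such factor copula crosses each member of an explicit one-parameter family at most once along increasing paths. This family is then extremal for $\zeta_1$, for $A(q)$, and for many other measures of asymmetry.

Section 2 constructs the extremal copulas and states the crossing property. Section 3 derives the sharp bounds, and Section 4 applies them to spatial modeling. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2 The Common Factor Model and Its Extremal Copulas

### 2.1 Model and limiting copulas

Fix two sites and write $W_j=Z_j+V_0$ $(j=1,2)$. **Except in Section 5, we assume that $\rho=\mathrm{cor}(Z_1,Z_2)\in[0,1)$.** Nothing is assumed about the distribution of $V_0$.

Let $\Phi$ and $\Phi_\rho$ be the univariate and bivariate standard normal distribution functions, with densities $\phi$ and $\phi_\rho$. The margin $F(x)=\mathrm E\,\Phi(x-V_0)$ is smooth with positive derivative, and the factor copula $C$ is given by

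$$
C\{F(x),F(y)\}=\mathrm E\,\Phi_\rho(x-V_0,\,y-V_0).
$$

Replacing $V_0$ by $-V_0$ turns $C$ into the reflected copula, that of $(1-U_1,1-U_2)$.

Let $G$ be the Gaussian copula with parameter $\rho$. Its Spearman's correlation is $r=(6/\pi)\arcsin(\rho/2)$. Let $M(u,v)=\min(u,v)$. The difference $M-C$ is the copula cross-semivariogram of Bücher and Klein (2026).

If $g$ is twice continuously differentiable on $[0,1]^2$, with mixed derivative $g_{12}$, then $g(u,v)=g(u,1)+g(1,v)-g(1,1)+\int_u^1\int_v^1g_{12}$. Taking expectations gives, for any copula $C$,

$$
\mathrm E_M\,g-\mathrm E_C\,g=\iint g_{12}\,(M-C), \tag{2}
$$

where unmarked double integrals are over the unit square. In particular,

$$
1-\rho_S=12\iint(M-C),\qquad \zeta_1=6\iint(1-u-v)(M-C). \tag{3}
$$

For $a,b\ge0$ with $a+b\le1$, let $B_{a,b}$ be the copula that places a rescaled copy of $G$ on $[b,a+b]^2$ and its remaining mass on the diagonal. This is an ordinal sum (Nelsen, 2006). We write $B_a=B_{a,0}$, so that

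$$
B_a(u,v)=\begin{cases}a\,G(u/a,v/a),&\max(u,v)<a,\\ M(u,v),&\text{otherwise.}\end{cases}
$$

Its reflection is $\widehat B_a=B_{a,1-a}$.

The function $M-G$ is symmetric about $(1/2,1/2)$. By rescaling, (3) therefore gives

$$
1-\rho_S(B_{a,b})=(1-r)a^3,\qquad \zeta_1(B_{a,b})=\tfrac12(1-r)a^3(1-a-2b). \tag{4}
$$

*Example 1:* Every $B_{a,b}$ is a limit of factor copulas. Let $U$ be uniform on $(0,1)$ and independent of $Z$, and put

$$
T=(U-a-b)_+-(b-U)_+,\qquad V_0=mT.
$$

Let $(T',Z')$ be an independent copy of $(T,Z_1)$. As $m\to\infty$,

$$
F(W_j)=\mathrm{pr}\{Z'\le Z_j+m(T-T')\mid T,Z_j\}\to\mathrm{pr}(T'<T\mid T)+\mathrm{pr}(T'=T\mid T)\,\Phi(Z_j).
$$

The limit equals $b+a\Phi(Z_j)$ if $T=0$, and $U$ otherwise. Thus $C\to B_{a,b}$, and the convergence is uniform because copulas are equicontinuous. The factor does not depend on $\rho$.

*Remark 1.* Each factor in Example 1 satisfies $|V_0|\le m$. Hence

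$$
\frac{\mathrm{pr}(W_1>x,\,W_2>x)}{\mathrm{pr}(W_1>x)}\le\frac{\Phi[-(x-m)\{2/(1+\rho)\}^{1/2}]}{\Phi(-x-m)}\to0\qquad(x\to\infty),
$$

and similarly in the lower tail. These copulas are tail independent for every $m$, although their limit need not be.

### 2.2 A single-crossing property

The copulas $B_a$ decrease from $B_0=M$ to $B_1=G$. We use them as a scale on which to measure $C$ at each point.

**Proposition 1.** Let $0\le\rho<1$ and let $V_0$ be arbitrary. For each $(u,v)\in(0,1)^2$ there is a unique $a_C(u,v)\in(\max(u,v),1]$ such that

$$
C(u,v)=B_{a_C(u,v)}(u,v).
$$

The function $a_C$ is nondecreasing in $u$ and in $v$.

In particular, $C\ge G$, so no factor can weaken the concordance of the Gaussian pair. Moreover, along any path that increases in both coordinates, $C-B_a$ changes sign at most once, and only from positive to negative.

*Remark 2.* When $\rho=0$, we have $a_C=uv/C$. Proposition 1 then says that $C$ is left-tail decreasing, a classical consequence of total positivity (Esary and Proschan, 1972). The new case is $\rho>0$, where $a_C$ is defined only implicitly. We treat it as a moment problem for the law of $V_0$ and construct a dual solution, in the tradition of Karlin and Studden (1966).

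## 3 Sharp Bounds on Asymmetry

### 3.1 Skewness at a given rank correlation

Since $C\ge G$, we have $\rho_S\ge r$. By (4), the copulas $B_{a_0}$ and $\widehat B_{a_0}$ have the same Spearman's correlation as $C$ when

$$
a_0=\left(\frac{1-\rho_S}{1-r}\right)^{1/3}.
$$

These two copulas bound a whole class of asymmetry measures at once.

**Proposition 2.** Let $0\le\rho<1$ and let $V_0$ be arbitrary. If $g$ is twice continuously differentiable on $[0,1]^2$ and $g_{12}$ is nondecreasing in each argument, then

$$
\mathrm E_{\widehat B_{a_0}}\,g\ \le\ \mathrm E_C\,g\ \le\ \mathrm E_{B_{a_0}}\,g.
$$

The condition holds for every odd power of $u+v-1$. It also holds for tail-weighted contrasts such as $(2u-1)_+^6(2v-1)_+^6-(1-2u)_+^6(1-2v)_+^6$. The third power gives our main result.

**Proposition 3.** Fix $0\le\rho<1$. As $V_0$ ranges over all distributions, the closure of the set of values of $(\rho_S,\zeta_1)$ is the region

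$$
r\le\rho_S\le1,\qquad |\zeta_1|\le\frac{1-\rho_S}{2}\left\{1-\left(\frac{1-\rho_S}{1-r}\right)^{1/3}\right\}. \tag{5}
$$

Consequently,

$$
\sup_{V_0}|\zeta_1|=\frac{27}{512}\left\{1-\frac6\pi\arcsin\frac\rho2\right\}. \tag{6}
$$

Both statements remain true if only bounded factors are allowed.

*Proof.* Proposition 2 with $g=(u+v-1)^3$, together with (4), gives $|\zeta_1|\le(1-r)a_0^3(1-a_0)/2$. This is (5). Conversely, as $a$ ranges over $[0,1]$ and $b$ over $[0,1-a]$, the values in (4) fill the region. By Example 1, each of them is a limit of values from bounded factors. Finally, $a^3(1-a)$ has maximum $27/256$, at $a=3/4$. $\square$

A nearly optimal factor is therefore zero in three replicates out of four, and positive and widely dispersed in the fourth. The same factors approach (6) at all distances simultaneously.

*Remark 3.* At $\rho=0$, the supremum is $27/512\approx0.053$, exactly half of the maximum over all copulas. KHG quote about $0.027$ for the latter maximum. That figure is too small, since their own model exceeds it.

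### 3.2 Tail asymmetry at a finite level

Write $A(q)=\lambda_L^q/\lambda_U^q$, where $\lambda_L^q=C(q,q)/q$ and $\lambda_U^q=\{2q-1+C(1-q,1-q)\}/q$. Let $\lambda_G(t)=G(t,t)/t$.

**Proposition 4.** Fix $0\le\rho<1$ and $0<q<1/2$, and put $\lambda_*=\lambda_G\{q/(1-q)\}$. For every $V_0$,

$$
\lambda_*\le A(q)\le1/\lambda_*.
$$

Every point of this interval is a limit of values from bounded factors.

For example, when $\rho=0$ the interval is $[q/(1-q),\,(1-q)/q]$. Joint exceedances of the upper decile can then be up to nine times as likely as joint values below the lower decile, and no more.

## 4 Consequences for Spatial Modeling

### 4.1 Comparison with parametric factors

Table 1 compares the skewness reported in Section 2.2 of KHG with the bound (5) at the same $\rho$ and $\rho_S$. Each of their examples reaches less than a third of the bound. By Proposition 3 and Remark 1, the gap can be closed, to any accuracy, by factors with no tail dependence. Stronger asymmetry thus does not require larger tail dependence coefficients.

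The loss of asymmetry at short distances, on the other hand, cannot be avoided. By (6), the largest possible skewness is of exact order $1-\rho$ as $\rho\to1$.

**Table 1.** Each cell shows the latent correlation $\rho$, the reported $|\zeta_1|$, and the bound (5) in bold.

| Factor | $\rho_S=0.3$ | $\rho_S=0.5$ | $\rho_S=0.7$ |
|---|---|---|---|
| Exponential | 0.04, 0.007, **0.035** | 0.33, 0.005, **0.025** | 0.60, 0.003, **0.016** |
| Pareto | 0.08, 0.008, **0.031** | 0.35, 0.006, **0.023** | 0.62, 0.004, **0.013** |
| Weibull | 0.10, 0.006, **0.029** | 0.37, 0.004, **0.020** | 0.63, 0.002, **0.012** |

### 4.2 Short-range asymmetry and long-range correlation

The latent correlation in (5) is not observed. Because all sites share one factor, it can be replaced by the rank correlation of any other pair.

**Proposition 5.** Consider two pairs of sites in model (1), both with latent correlation in $[0,1)$. Let $\rho_S$ and $\zeta_1$ refer to the first pair, and let $\rho_S'$ be Spearman's correlation for the second. Then, for every $V_0$,

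$$
\frac{2|\zeta_1|}{1-\rho_S}\le1-\{c_0(1-\rho_S')\}^{1/3},\qquad c_0=\frac{\pi}{\sqrt{12}}\approx0.907.
$$

The statement is false for every constant $c_0>1$.

By (4), the left side can be arbitrarily close to one. However, if the network contains a single pair with $\rho_S'\le0.1$ and all latent correlations are nonnegative, it is below $0.066$ at every distance. The inequality involves only rank-based quantities, so it can be examined before a factor distribution or a correlation function is chosen.

## 5 Discussion

For nonnegative latent correlations, we have found the limits of both asymmetry measures used by KHG. A dependence structure that violates these limits cannot be matched by changing the distribution of the factor. The construction itself must then be changed, and the location-scale mixtures of Dell'Oro et al. (2026) are one candidate.

Negative latent correlations, as produced by a damped cosine function, are not covered by our upper bounds. Example 1 and (4) remain valid for $-1<\rho<0$, so the right side of (6) is still a lower bound on the supremum. It tends to the unrestricted maximum $27/256$ as $\rho\to-1$. We have not proved a matching upper bound in that range. Measures of asymmetry involving three or more sites also remain open.

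## Appendix

Let $\sigma=(1-\rho^2)^{1/2}$. For $z=(z_1,z_2)$, put

$$
\xi=\xi(z)=\frac{z_1-\rho z_2}{\sigma},\qquad \eta=\eta(z)=\frac{z_2-\rho z_1}{\sigma}.
$$

Then $\sigma z_1=\xi+\rho\eta$, $\sigma z_2=\eta+\rho\xi$, and

$$
\partial_1\Phi_\rho=\phi(z_1)\Phi(\eta),\qquad \partial_2\Phi_\rho=\phi(z_2)\Phi(\xi),\qquad \phi(z_1)\phi(\eta)=\phi(z_2)\phi(\xi).
$$

We also use the function

$$
R(x)=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xt-t^2/2}\,\mathrm dt.
$$

It is positive, strictly increasing and strictly convex, and $R'=1+xR$. Moreover, $0\le(\log R)''\le1$, because $R$ is a Laplace transform and $\Phi$ is log-concave.

Finally, let $k=u\,\partial_1G+v\,\partial_2G-G$. For $a>\max(u,v)$,

$$
\frac{\partial}{\partial a}\{a\,G(u/a,v/a)\}=-k(u/a,v/a). \tag{7}
$$

### Two lemmas

**Lemma 1.** Let $0\le\rho<1$.

(a) We have $0<k\le1$ on $(0,1)^2$.

(b) The function $k$ is totally positive of order two: $\partial_1\partial_2\log k\ge0$.

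(c) The ratio $k(t,t)/t$ is nondecreasing on $(0,1)$.

*Proof.* (a) Let $u=\Phi(x)$, $v=\Phi(y)$ and $(Y_1,Y_2)=(x-Z_1,\,y-Z_2)$. Define $T_1,T_2$ by $Y_1=T_1+\rho T_2$ and $Y_2=T_2+\rho T_1$. Then $\sigma^2T_2=Y_2-\rho Y_1$ is independent of $Y_1$, and $\mathrm{pr}(T_2>0)=\partial_1G(u,v)$. The same holds with the indices exchanged. Hence

$$
k(u,v)=\mathrm E\left[1\{Y_1>0,T_2>0\}+1\{Y_2>0,T_1>0\}-1\{Y_1>0,Y_2>0\}\right].
$$

The bracket is $1$ if both $T_j$ are positive, and $0$ if both are negative. If $T_2>0>T_1$, then $Y_2>Y_1$, so the first and third terms cancel and the second vanishes. The remaining case is symmetric. Thus $k(u,v)=\mathrm{pr}(T_1>0,\,T_2>0)\in(0,1]$; compare the identities of Owen (1956).

(b) Writing out the density of $(T_1,T_2)$ gives

$$
k(u,v)=\sigma^2\phi_\rho(x,y)\int_0^\infty\!\!\int_0^\infty\exp\{xt_1+yt_2-(t_1^2+2\rho t_1t_2+t_2^2)/2\}\,\mathrm dt_1\mathrm dt_2.
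$$

Let $(S_1,S_2)$ have density on $(0,\infty)^2$ proportional to this integrand. Then

$$
\partial_x\partial_y\log k=\rho/\sigma^2+\mathrm{cov}(S_1,S_2).
$$

The conditional mean $\mathrm E(S_2\mid S_1=t)=(\log R)'(y-\rho t)$ is $\rho$-Lipschitz in $t$. Therefore $\mathrm{cov}(S_1,S_2)\ge-\rho\,\mathrm{var}(S_1)$.

The density $e^{-\psi(t)}$ of $S_1$ is proportional to $e^{xt-t^2/2}R(y-\rho t)$, so $\psi''\ge\sigma^2$. With $\mu=\mathrm ES_1>0$, integration by parts gives

$$
\sigma^2\,\mathrm{var}(S_1)\le\mathrm E\{(S_1-\mu)\psi'(S_1)\}=1-\mu e^{-\psi(0)}\le1,
$$

a special case of the inequality of Brascamp and Lieb (1976). Hence $\partial_x\partial_y\log k\ge0$, and (b) follows because $\Phi$ is increasing.

(c) Let $t=\Phi(x)$ and $c=(1-\rho)/\sigma\in(0,1]$. The derivative of $G(t,t)$ is $2\Phi(cx)$, and $k(t,t)=2t\Phi(cx)-G(t,t)$. Thus

$$
\frac{\mathrm d}{\mathrm dt}k(t,t)=2c\,\phi(cx)R(x).
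$$

The logarithmic derivative of the right side in $x$ is $R'/R-c^2x$. This is positive because $R'/R>\max(x,0)$. So $k(t,t)$ is convex in $t$. It tends to zero as $t\to0$, which proves (c). $\square$

The next lemma supplies the dual solution.

**Lemma 2.** Let $0<\rho<1$, $z^*\in\mathbb R^2$ and $\delta\in\mathbb R$, and put $\eta^*=\eta(z^*)$. There exist $\kappa>0$ and a linear combination $\ell(z)$ of $\Phi_\rho(z)$, $\Phi(z_1)$ and $\Phi(z_2)$ such that $\ell(z^*)=0$ and

$$
\ell(z)\ge\kappa\,\phi(z_1)\{\Phi(\eta)-\Phi(\eta^*)\}\qquad\text{whenever }z_2-z_1=\delta. \tag{8}
$$

*Proof.* *Step 1: construction of $\ell$.* Let $\xi^*=\xi(z^*)$. Parameterize the line $\Lambda=\{\eta=\eta^*\}$ by $z(t)=(t,\ \rho t+\sigma\eta^*)$. On this line, $\xi$ equals $\xi_t=\sigma t-\rho\eta^*$, and $z(z_1^*)=z^*$. Define

$$
\beta_0=\int_{-\infty}^{z_1^*}\phi(t)\{R(\xi^*)-R(\xi_t)\}\,\mathrm dt,\qquad
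\beta_1=\int_{-\infty}^{z_1^*}\phi(t)\{R(-\xi_t)-R(-\xi^*)\}\,\mathrm dt.
$$

Both numbers are positive. They are finite because $R\le1/\phi$ and $\sigma<1$. Put

$$
\omega(x)=\beta_1R(x)+\beta_0R(-x),\qquad \gamma=\beta_1-\beta_0,\qquad \beta_2=\gamma\Phi(\eta^*)+\rho\,\phi(\eta^*)\,\omega(\xi^*),
$$

and

$$
\ell(z)=\gamma\Phi_\rho(z)+\beta_0\Phi(z_2)-\beta_2\Phi(z_1).
$$

The function $\omega$ is positive and strictly convex, tends to infinity in both directions, and satisfies $\omega'(x)=\gamma+x\omega(x)$. Differentiation gives

$$
\partial_1\ell=\phi(z_1)\{\gamma\Phi(\eta)-\beta_2\},\qquad \partial_2\ell=\phi(z_1)\phi(\eta)\,\omega(\xi).
$$

Since $\rho>0$, we have $\ell\{z(t)\}\to0$ as $t\to-\infty$. Therefore

$$
\ell\{z(t)\}=\rho\,\phi(\eta^*)\int_{-\infty}^t\phi(\tau)\{\omega(\xi_\tau)-\omega(\xi^*)\}\,\mathrm d\tau.
$$

At $t=z_1^*$, the integral is $-\beta_1\beta_0+\beta_0\beta_1=0$. Thus $\ell(z^*)=0$.

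The expression in braces is strictly convex in $\tau$ and vanishes at $z_1^*$. Since the integral up to $z_1^*$ is zero, it has a second zero $t_0<z_1^*$. It is negative between these zeros and positive outside them. So $\ell\{z(t)\}$ rises from zero, returns to zero at $z_1^*$, and rises again. Hence $\ell\ge0$ on $\Lambda$.

*Step 2: choice of $\kappa$.* Both $\xi$ and $\eta$ increase strictly with $z_1$ along the line $L=\{z_2-z_1=\delta\}$. Let $\xi^0$ be the value of $\xi$ where $L$ meets $\Lambda$.

Let $\bar\xi$ minimize $\omega$, and put $\xi_+=\max(\xi^0,\bar\xi)$. Let $\xi_-\le\bar\xi$ solve $\omega(\xi_-)=\omega(\xi_+)$. Define

$$
\kappa=\sigma\,\omega(\xi_+),\qquad D(z)=\ell(z)-\kappa\,\phi(z_1)\{\Phi(\eta)-\Phi(\eta^*)\}.
$$

We must show that $D\ge0$ on $L$. We know that $D=\ell\ge0$ on $\Lambda$. Also,

$$
\partial_2D=\phi(z_1)\phi(\eta)\{\omega(\xi)-\omega(\xi_+)\}.
$$

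Thus $\partial_2D\le0$ where $\xi\in[\xi_-,\xi_+]$, and $\partial_2D\ge0$ elsewhere. In particular, $\partial_2D\ge0$ wherever $\xi\ge\xi^0$. Indeed, either $\xi_+=\xi^0$, or $\xi_+=\bar\xi$ and $\partial_2D\ge0$ everywhere.

*Step 3: $D\ge0$ on the ray $\Gamma=\{\xi=\xi_-,\ \eta\le\eta^*\}$.* Parameterize $\Gamma$ by $\eta$, so that $z_1=(\xi_-+\rho\eta)/\sigma$. On this ray $\partial_2D=0$. Hence $\mathrm dD/\mathrm d\eta=(\rho/\sigma)\,\phi(z_1)\,h(\eta)$, where

$$
h(\eta)=\gamma\Phi(\eta)-\beta_2+\kappa z_1\{\Phi(\eta)-\Phi(\eta^*)\}+\kappa\rho\,\phi(\eta)/\sigma.
$$

Differentiating along the ray,

$$
h'(\eta)=\phi(\eta)\,(\gamma+\kappa\xi_-/\sigma)+(\kappa\rho/\sigma)\{\Phi(\eta)-\Phi(\eta^*)\}.
$$

Here $\gamma+\kappa\xi_-/\sigma=\omega'(\xi_-)\le0$ and $\eta\le\eta^*$, so $h$ is nonincreasing. Along $\Gamma$, the function $D$ is therefore first nondecreasing and then nonincreasing, with either phase possibly absent. It tends to zero as $\eta\to-\infty$, because both coordinates tend to $-\infty$. It is nonnegative at the endpoint, which lies on $\Lambda$. Hence $D\ge0$ on $\Gamma$.

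*Step 4: $D\ge0$ on $L$.* Let $z\in L$. Lowering $z_2$ with $z_1$ fixed increases $\xi$ and decreases $\eta$. There are three cases.

*Case 1:* $\eta\ge\eta^*$. Then $\xi\ge\xi^0$. Lower $z_2$ until $\Lambda$ is reached. We have $\partial_2D\ge0$ along the way.

*Case 2:* $\eta<\eta^*$ and $\xi\le\xi_-$. Lower $z_2$ until $\Gamma$ is reached. Again $\partial_2D\ge0$ along the way.

*Case 3:* $\eta<\eta^*$ and $\xi>\xi_-$. Then $\xi<\xi^0\le\xi_+$. Raise $z_2$ until $\Gamma\cup\Lambda$ is first reached. We have $\partial_2D\le0$ along the way.

In each case, the move does not increase $D$ and ends at a point where $D\ge0$. Thus $D(z)\ge0$. $\square$

### Proof of Proposition 1

Fix $(u,v)\in(0,1)^2$. By (7) and Lemma 1(a), the function $a\mapsto aG(u/a,v/a)$ decreases strictly on $[\max(u,v),\infty)$. It starts at $M(u,v)$, and it tends to zero because $G$ is tail independent.

Since $(W_1,W_2)$ has a positive density, $0<C(u,v)<M(u,v)$. So there is a unique $a=a_C(u,v)>\max(u,v)$ with $C(u,v)=aG(u/a,v/a)$. We show at the end that $a\le1$. By the implicit function theorem,

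$$
\partial_1a_C(u,v)=\frac{(\partial_1G)(u/a,v/a)-\partial_1C(u,v)}{k(u/a,v/a)}.
$$

By symmetry, monotonicity follows once we prove

$$
\partial_1C(u,v)\le(\partial_1G)(u/a,v/a). \tag{9}
$$

Let $x=F^{-1}(u)$ and $y=F^{-1}(v)$, and consider the random point $X=(x-V_0,\,y-V_0)$. Then

$$
\partial_1C(u,v)=\frac{\mathrm E[\phi(X_1)\Phi\{\eta(X)\}]}{\mathrm E\,\phi(X_1)}. \tag{10}
$$

*Case 1:* $\rho=0$. Both $R(X_1)$ and $\Phi(X_2)$ decrease in $V_0$. They therefore have nonnegative covariance under the law of $V_0$ reweighted by $\phi(X_1)$. This gives

$$
\partial_1C(u,v)\le\frac{\mathrm E\{\Phi(X_1)\Phi(X_2)\}}{\mathrm E\,\Phi(X_1)}=\frac{C(u,v)}u=\frac va,
$$

which is (9).

*Case 2:* $\rho>0$. Apply Lemma 2 with $z^*=(\Phi^{-1}(u/a),\Phi^{-1}(v/a))$ and $\delta=y-x$. By the definition of $a$,

$$
\mathrm E\,\Phi(X_1)=a\Phi(z_1^*),\qquad \mathrm E\,\Phi(X_2)=a\Phi(z_2^*),\qquad \mathrm E\,\Phi_\rho(X)=a\Phi_\rho(z^*).
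$$

Hence $\mathrm E\,\ell(X)=a\,\ell(z^*)=0$. Since $X_2-X_1=\delta$, we may take expectations in (8) to obtain

$$
\mathrm E[\phi(X_1)\Phi\{\eta(X)\}]\le\Phi(\eta^*)\,\mathrm E\,\phi(X_1).
$$

As $\Phi(\eta^*)=(\partial_1G)(u/a,v/a)$, this and (10) give (9).

Finally, suppose that $a_C$ takes a value $a>1$. Monotonicity then gives $C(t,t)\le aG(1/a,1/a)<1$ for all $t$ near one. This contradicts $C(1,1)=1$. $\square$

### Proof of Proposition 2

Let $w=g_{12}$. By (7) and Proposition 1,

$$
(M-C)(u,v)=\int_0^1 1\{\max(u,v)<t<a_C(u,v)\}\,k(u/t,v/t)\,\mathrm dt.
$$

Let $k_0=\iint k$, and let $Q$ be a random point of $(0,1)^2$ with density $k/k_0$. By Fubini's theorem and rescaling,

$$
\iint w\,(M-C)=k_0\int_0^1t^2\,\mathrm E\left[w(tQ)\,1\{a_C(tQ)>t\}\right]\mathrm dt. \tag{11}
$$

Put $p(t)=\mathrm{pr}\{a_C(tQ)>t\}$ and $\bar w(t)=\mathrm E\,w(tQ)$. The function $\bar w$ is nondecreasing. The same calculation for $B_{a_0}$ gives

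$$
\iint w\,(M-B_{a_0})=k_0\int_0^{a_0}t^2\,\bar w(t)\,\mathrm dt. \tag{12}
$$

The two copulas have the same Spearman's correlation. Using (11) and (12) with $w$ replaced by $1$, we get

$$
\int_0^1t^2\,[p(t)-1\{t<a_0\}]\,\mathrm dt=0. \tag{13}
$$

Under a density that is totally positive of order two, any two bounded, coordinatewise nondecreasing functions have nonnegative covariance (Karlin and Rinott, 1980). By Lemma 1(b) and Proposition 1, the expectation in (11) is therefore at least $\bar w(t)p(t)$. Subtracting (12) and using (13),

$$
\iint w\,(B_{a_0}-C)\ge k_0\int_0^1t^2\,[p(t)-1\{t<a_0\}]\,\{\bar w(t)-\bar w(a_0)\}\,\mathrm dt.
$$

The last two factors are both nonpositive for $t<a_0$ and both nonnegative for $t>a_0$. The integral is thus nonnegative, and (2) gives $\mathrm E_C\,g\le\mathrm E_{B_{a_0}}g$.

For the lower bound, apply this inequality to the factor $-V_0$ and the function $-g(1-u,1-v)$, whose mixed derivative is also nondecreasing. $\square$

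### Proof of Proposition 4

Let $\theta=q/(1-q)$ and $a=a_C(q,q)$. Then $q\lambda_L^q=B_a(q,q)$ and $q\lambda_*=B_{1-q}(q,q)$. Since $\rho\ge0$, we have $G(\theta,\theta)\ge\theta^2$, so $\theta\le\lambda_*$.

If $a\le1-q$, then $\lambda_L^q\ge\lambda_*\ge\lambda_*\lambda_U^q$.

If $a>1-q$, then (7), Lemma 1(c) and the inequality $a_C(1-q,1-q)\ge a$ give

$$
\begin{aligned}
q(\lambda_*-\lambda_L^q)&=\int_{1-q}^ak\left(\frac qt,\frac qt\right)\mathrm dt
\le\theta\int_{1-q}^ak\left(\frac{1-q}t,\frac{1-q}t\right)\mathrm dt\\
&\le\theta\,(M-C)(1-q,1-q)=\theta q(1-\lambda_U^q)\le\lambda_*q(1-\lambda_U^q).
\end{aligned}
$$

Again $\lambda_L^q\ge\lambda_*\lambda_U^q$. Thus $A(q)\ge\lambda_*$, and replacing $V_0$ by $-V_0$ gives $A(q)\le1/\lambda_*$.

For the copulas $B_{1-q,b}$ with $0\le b\le q$, the ratio $A(q)$ has a positive denominator and is continuous in $b$. It equals $\lambda_*$ at $b=0$ and $1/\lambda_*$ at $b=q$. Example 1 completes the proof. $\square$

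### Proof of Proposition 5

Given $V_0$, expand $z\mapsto F(V_0+z)$ in orthonormal Hermite polynomials, with coefficients $c_j(V_0)$. Put $e_j=12\,\mathrm E\{c_j(V_0)^2\}$. These numbers do not depend on the pair of sites. By Mehler's formula,

$$
1-\rho_S=6\,\mathrm E\{F(W_1)-F(W_2)\}^2=\sum_{j\ge1}e_j(1-\rho^j).
$$

The same formula holds for the second pair. Since both latent correlations are nonnegative,

$$
1-\rho_S\ge(1-\rho)\sum_{j\ge1}e_j\ge(1-\rho)(1-\rho_S').
$$

Also, $\mathrm dr/\mathrm d\rho\le\sqrt{12}/\pi$ on $[0,1]$, so $1-\rho\ge c_0(1-r)$. Thus $(1-\rho_S)/(1-r)\ge c_0(1-\rho_S')$, and (5) gives the inequality.

For the last assertion, let the second pair have latent correlation zero, and use Example 1 with $b=0$ and $0<a<1$. By (4), the left side tends to $1-a$ and the right side tends to $1-c_0^{1/3}a$. The inequality therefore fails if $c_0>1$. $\square$
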